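# Lipschitz Lifelong Planning at the Cost of a Spanning Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong Monte Carlo planning reuses simulations of earlier tasks to solve new ones. The adaptive UCT (aUCT) rule of Zhang and Lan pays for this reuse with an additive bias proportional to the distance $d$ between tasks. This paper removes that bias. By pairing the simulations of two tasks, we prove a confidence bound in which $d+N^{-1/2}$ is replaced by $\sqrt{d/N}+1/N$, where $N$ is the simulation budget per state-action pair in the new task. We then present LiSpan, which solves any sequence of $m$ tasks to accuracy $\epsilon$ with
$$\tilde O\left(|\mathcal S||\mathcal A|\left[\frac{1+W}{(1-\gamma)^3\epsilon^2}+\frac{m}{(1-\gamma)^2\epsilon}\right]\right)$$
simulator queries, where $W$ is at most the weight of a minimum spanning tree of the tasks. LiSpan runs online and is given no distances. We prove a lower bound that matches it up to logarithms for every prescribed task metric without near-duplicates. Pairing needs either reusable random seeds or access to transition probabilities, which aUCT already uses to compute $d$. With independent samples alone, transfer gives at most logarithmic acceleration in the worst case.

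## 1 Introduction

Monte Carlo Tree Search (MCTS) chooses actions from upper confidence bounds computed by simulation [3]. When a planner meets many related tasks, rebuilding these bounds for each one is wasteful. Zhang and Lan [1] proposed LiZero, which transfers a Q-value estimate from an earlier task and adds two terms to it: one for sampling error and one proportional to the distance between the tasks. This aUCT rule has since been applied to network optimization [2].

We consider how much simulation such transfer can save. An additive distance term does not shrink with more samples. Once it exceeds the required accuracy, the earlier task can still rule out poor actions, but the remaining actions must be evaluated at the full Monte Carlo rate. The same limitation appears in Lipschitz lifelong RL [4], planning with an approximate model [6], and learning from biased offline data [7, 8].

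This paper proposes a paired aUCT rule, in which the distance controls a variance. The proof in [1] couples the simulations of two tasks as an analytical device. We carry out the coupling inside the planner and use it to estimate the difference between the tasks. The resulting bound depends only on the average distance over state-action pairs, yet it holds at every pair. Our LiSpan algorithm extends the rule to a lifetime of tasks, choosing from stored outcomes which earlier task to pair with.

To apply the rule in practice, we give two ways to obtain paired simulations. One reuses the simulator's random seeds. The other uses pointwise values of the transition probabilities, the information from which LiZero computes its distance.

We make three contributions. First, we replace the additive Lipschitz rule by a multiplicative one and show that each of its terms is necessary. Second, we bound the cost of lifelong planning by the minimum spanning tree of the tasks, for any order of arrival. Finally, we prove a matching lower bound, which determines the worst-case acceleration factor up to logarithms.

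## 2 Background

Tasks are MDPs $\mathcal M_t=\langle R_t,P_t\rangle$, $t=1,\dots,m$, on a common finite set of state-action pairs $Z=\mathcal S\times\mathcal A$. The sequence is fixed in advance but unknown to the planner. Rewards are deterministic and lie in $[0,1]$, the discount is $\gamma\in[1/2,1)$, and $L=1/(1-\gamma)$. We write $P_{t,z}$ for the next-state law at $z\in Z$, and $\mu v=\sum_x\mu(x)v(x)$. A policy is $\epsilon$-optimal if it loses at most $\epsilon$ from every state. The letters $C,c$ denote positive universal constants, and $\tilde O$ hides polylogarithmic factors.

The distance in [1] is
$$d(\mathcal M,\mathcal M')=\frac1{|Z|}\sum_{z}\Big(|R(z)-R'(z)|+\gamma L\|P_z-P'_z\|_1\Big).$$
This is the form used in its proofs; its Definition 3.1 also averages over next states. Theorem 3.2 of [1] asserts that, with probability at least $1-\delta$, estimates based on $N$ and $N'$ visits satisfy
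$$|Q^N_{\mathcal M}(z)-Q^{N'}_{\mathcal M'}(z)|\le L\,d(\mathcal M,\mathcal M')+2L\sqrt{\frac{\ln(2/\delta)}{2\min(N,N')}}.\tag{1}$$
It is used there to obtain a confidence bound for $Q^*_{\mathcal M}$.

With an average distance, (1) is false as stated. Take one action and $|\mathcal S|\ge2$ absorbing states. Let $R'=0$, and let $R$ be the indicator of one state. At that state the left side is $L$, while the right side tends to $L/|\mathcal S|$. An additive bound on exact values does hold with the maximum over pairs. This is the simulation lemma, whose sharp form is in [5]. Our rule is valid with the average.

For one task with a generative model, the minimax cost is $\tilde\Theta(|Z|L^3/\epsilon^2)$ [9, 10], now known up to constants for nonadaptive sampling [11]. Feng, Yin and Yang [6] use a nearby model to replace $|Z|$ by the number of potentially optimal pairs, which gives no gain in the worst case. Wu et al. [8] take the smaller of an online bound and a bound with additive bias.

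Shared seeds are a classical tool, used for policy search in [12]. The closest RL work uses a correlated second simulator as a control variate for a policy's returns or gradients [13, 14]. Our telescoping estimator follows multilevel Monte Carlo [15, 16], and related hierarchies of differences appear in dynamic trace estimation [17]. Charging separated sets to a spanning tree comes from the analysis of online Steiner trees [18]. We also use the leave-one-out method of [10] and the total variance method of [9]. What we add is a distance-free online choice of control variates, a planning guarantee for the resulting signed model, and the spanning-tree characterization.

## 3 Our Proposed Solution

### 3.1 Deriving the paired aUCT bound

A simulator is a function of a state-action pair and a random seed. For each $z$, let $\omega_{z,1},\omega_{z,2},\dots$ be i.i.d. seeds, independent across pairs and shared by all tasks. A *query* $(z,j)$ to task $t$ returns $R_t(z)$ and a next state
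$$X_{t,z,j}=f_t(z,\omega_{z,j})\sim P_{t,z}.$$
The planner chooses the index $j$ but does not see the seed. The simulators $f_t$ are arbitrary. All proofs are given in the appendix.

**Definition 3.1.** For tasks $t$ and $u$, let
$$\rho_z(t,u)=\Pr(X_{t,z,1}\ne X_{u,z,1}),\qquad d_z(t,u)=\min\{1,L\rho_z(t,u)\},\qquad \bar d(t,u)=\frac1{|Z|}\sum_z d_z(t,u).$$

These are pseudometrics. Under a maximal coupling, which is the one used in the proof in [1], $\rho_z$ is the total variation distance between the two next-state laws. In that case $\bar d\le\min\{1,d\}$. Changes of reward do not contribute to $\bar d$.

A visit in (1) is a rollout of effective length $L$. We therefore count $N$ visits as $LN$ one-step queries.

**Theorem 3.2 (Paired Lipschitz aUCT Rule).** *Let $N,N'\ge1$ and $\delta\in(0,1)$. Suppose the outcomes of a source task $\mathcal M'$ are stored for the first $\lfloor LN'\rfloor$ seeds at each pair. There is a procedure that is given no distance, makes at most $LN|Z|$ queries to the new task $\mathcal M$, and returns $\hat Q$ and $\hat\epsilon$ with the following guarantee. With probability at least $1-\delta$, the greedy policy of $\hat Q$ is $\hat\epsilon$-optimal and*
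$$\|\hat Q-Q^*_{\mathcal M}\|_\infty\le\hat\epsilon\le CL\left(\sqrt{\frac{\bar d\,\lambda}{N}}+\frac{\lambda}{N}+\sqrt{\frac{\lambda}{N'}}\right),\tag{2}$$
*where $\bar d=\bar d(\mathcal M,\mathcal M')$ and $\lambda=\ln(2|Z|LN'/\delta)$.*

Since $2\sqrt{\bar d\lambda/N}\le\bar d+\lambda/N$, under maximal coupling the radius in (2) is no larger than the one claimed in (1), apart from constants and logarithms. It can be much smaller. With a well-sampled source and $d=N^{-1/2}$, both (1) and planning from scratch give order $LN^{-1/2}$, whereas (2) gives $LN^{-3/4}$.

**Corollary 3.3 (aUCT bound).** *Suppose $\bar d\le d$, and put $U_{\rm aUCT}=\hat Q+\hat\epsilon$. With probability at least $1-\delta$, for all $z$,*
$$Q^*_{\mathcal M}(z)\le U_{\rm aUCT}(z)\le Q^*_{\mathcal M}(z)+CL\left(\sqrt{d\lambda/N}+\lambda/N+\sqrt{\lambda/N'}\right).$$

This follows directly from (2). The bound is computed from data and can serve as the transferred bound in LiZero's selection rule. Our procedure queries state-action pairs directly, and we make no claim about the running averages of UCT itself.

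### 3.2 Our Proposed LiSpan Algorithm

Pairing every task with its predecessor would accumulate errors over $m$ steps. LiSpan pairs a task only with an earlier one that has at least twice as many stored outcomes. Every chain of transfers is then short.

Fix $m\ge2$, $\epsilon\in(0,L]$ and $\delta\in(0,1)$, and set
$$\Lambda=\lceil\log_2(3L/\epsilon)\rceil,\qquad K=\min\{m-1,\Lambda\},\qquad \iota=\ln\frac{128|Z|m^3L^3}{\epsilon^2\delta}.$$
Let $n_*$ be the least power of two that is at least $256L^3\iota/\epsilon^2$, and define
$$\theta(n)=\frac{n}{16LK^2n_*},\qquad \mathcal N=\{n<n_*:\ n\text{ is a power of two and }n\theta(n)\ge4\iota\}.$$
Write $F^n_{t,z}$ for the empirical law of $X_{t,z,1},\dots,X_{t,z,n}$. Write $\hat\rho^n_z(t,u)$ for the fraction of these $n$ seeds on which tasks $t$ and $u$ disagree.

For a new task $t$, each pair $z$ is handled separately and receives a sample size $n_{t,z}$. LiSpan runs through $n\in\mathcal N$ in increasing order, querying the first $n$ seeds. It stops as soon as some $u<t$ satisfies
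$$n_{u,z}>n\quad\text{and}\quad\hat\rho_z^n(t,u)\le\theta(n).\tag{3}$$
With the least such $u$ as its parent, it sets
$$n_{t,z}=n,\qquad \hat P_{t,z}=\hat P_{u,z}+F^n_{t,z}-F^n_{u,z}.\tag{4}$$
If (3) never holds, it sets $n_{t,z}=n_*$ and $\hat P_{t,z}=F^{n_*}_{t,z}$. Finally, it solves
$$\hat Q_t(z)=\operatorname{clip}_{[0,L]}\big(R_t(z)+\gamma\hat P_{t,z}\hat V_t\big),\qquad \hat V_t(s)=\max_a\hat Q_t(s,a).\tag{5}$$
The rows $\hat P_{t,z}$ can have negative entries. The thresholds keep their negative mass small enough for (5) to remain a contraction, so value iteration converges to its unique solution.

Let $\operatorname{MST}(D)$ be the weight of a minimum spanning tree of the tasks under a pseudometric $D$. Put
$$W=\frac1{|Z|}\sum_z\operatorname{MST}(d_z)\ \le\ \operatorname{MST}(\bar d)\ \le\ \sum_{t=2}^m\bar d(t-1,t).$$

**Theorem 3.4 (Lifelong Sampling Complexity).** *With probability at least $1-\delta$, every task satisfies $\|\hat Q_t-Q_t^*\|_\infty\le\epsilon$ and has an $\epsilon$-optimal greedy policy, and LiSpan makes at most*
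$$C|Z|\iota\left[(1+\Lambda^3W)\frac{L^3}{\epsilon^2}+m\Lambda\frac{L^2}{\epsilon}\right]\tag{6}$$
*queries in total. The same bound holds for the expected number of queries.*

Relative to the cost $m|Z|L^3/\epsilon^2$ of planning from scratch, the acceleration factor is, up to logarithms,
$$\Gamma=\min\left\{\frac{m}{1+W},\ \frac L\epsilon\right\}.$$
Unlike the factor in Theorem 3.4 of [1], it does not require any action to be ruled out. LiSpan never queries a past task. It also never uses more than $n_*$ queries per pair in a task, so unrelated tasks cost no more than the usual $\tilde O(|Z|L^3/\epsilon^2)$ each.

## 4 Pairing Simulations in Practice

The distance $\bar d$ depends on the simulators, while $d$ depends only on the MDPs. We now relate the two.

### 4.1 Seed-based Pairing

Every family of MDPs has simulators with $\bar d\le2d$ for all pairs of tasks at once. Let the seed consist of independent unit exponentials $(e_x)_{x\in\mathcal S}$, and return the minimizer of $e_x/P_{t,z}(x)$. For two laws at total variation distance $\tau$, this scheme is known to disagree with probability at most $2\tau/(1+\tau)$ [19, 20]. For these simulators, (6) holds with $W\le2\operatorname{MST}(d)$.

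### 4.2 Model-based Pairing

Now suppose that seeds cannot be reused. A *model call* to a current or past task $t$ at $z$ returns $R_t(z)$ and either draws an independent sample from $P_{t,z}$ or evaluates one entry $P_{t,z}(x)$. The distance and the sample-based estimators of [1] are computed from such entries. These calls suffice to construct the pairing.

**Theorem 4.1 (Sampling Complexity with Model Access).**

*(i) For any two MDPs, the guarantee of Theorem 3.2 can be achieved with $\bar d\le\min\{1,d\}$, using stored independent source samples and at most $5LN|Z|$ model calls in expectation.*

*(ii) Let $D\le1$ be a pseudometric with $D\ge\min\{1,d\}$, and suppose that $D(t,u)$ for $u<t$ is supplied when task $t$ arrives. The accuracy guarantee of Theorem 3.4 can be achieved with*
$$\tilde O\left(|Z|\left[(1+\operatorname{MST}(D))\frac{L^3}{\epsilon^2}+m\frac{L^2}{\epsilon}\right]\right)$$
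*model calls in expectation, including calls to past tasks.*

These bounds are useful when the state space is too large to read a full transition row.

## 5 Evaluations

We evaluate LiSpan analytically, against planners that know the distances and rewards and may query all tasks in any order. Throughout this section, $|\mathcal S|\ge2$, $\epsilon\le L/40$, $\delta\le1/4$, and
$$r_0=\frac{40\epsilon}{L|Z|}.$$

**Theorem 5.1 (Lower Bound for Every Task Metric).** *Let $D$ be a $[0,1]$-valued pseudometric on the tasks, let $r\in[r_0,1]$, and let $T$ be a nonempty set of tasks with pairwise $D$-distances at least $r$. Suppose that, whenever $\bar d\le D$, a planner estimates $Q_t^*$ for all $t\in T$ within $\epsilon$ with probability at least $1-\delta$. Then on some such instance it makes, in expectation, at least*
$$c|Z||T|\left(\frac{rL^3}{\epsilon^2}+\frac{L^2}{\epsilon}\right)\ln\frac1\delta$$
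*queries to tasks at $D$-distance less than $r/2$ from $T$.*

Take $m=2$ and $T=\{2\}$. With $D(1,2)=r\ge r_0$, accuracy $\epsilon$ requires
$$N\ge c\left(rL^2/\epsilon^2+L/\epsilon\right)\ln(1/\delta),$$
however large $N'$ is. With $D=0$ and $r=1$, it requires $N+N'\ge cL^2\epsilon^{-2}\ln(1/\delta)$. Thus all three terms of (2) are necessary when $N\le N'$. When $N>N'$, planning from scratch is already optimal up to logarithms.

**Corollary 5.2 (Optimality of LiSpan).** *Suppose $r_0\le D(t,u)\le1$ for all $t\ne u$. Over instances with $\bar d\le D$, estimating every $Q_t^*$ within $\epsilon$ with probability at least $1-\delta$ has worst-case expected cost at least*
$$c|Z|\left[\frac{1+\operatorname{MST}(D)}{\ln(em)}\cdot\frac{L^3}{\epsilon^2}+m\frac{L^2}{\epsilon}\right]\ln\frac1\delta.$$
*Hence (6) is optimal up to logarithms for every such $D$.*

The threshold $r_0$ excludes only near-duplicates. If $\bar d(t,u)\le r_0/40$, then every $\rho_z(t,u)$ is at most $\epsilon/L^2$. With equal rewards, the simulation lemma then places the two optimal Q-functions within $\epsilon$ of each other.

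**Grid worlds.** The tasks in the experiments of [1] vary in their rewards and in a slip probability $p_t\in[0,0.1]$. Let a move slip when a shared uniform variable falls below $p_t$, and let the replacement action be shared as well. Then $\rho_z(t,u)\le|p_t-p_u|$. Linking the tasks in sorted order gives $W\le L/10$ for every $m$. Over a long lifetime, the cost per task is therefore $\tilde O(|Z|L^2/\epsilon)$.

**Ablation Study.** The next statement shows what happens without pairing. It is an average-distance version of the worst case in [6].

**Theorem 5.3.** *Suppose a planner knows $\mathcal M'$ exactly and is promised $d(\mathcal M,\mathcal M')\le r_0$, but receives only independent samples from $\mathcal M$. Estimating $Q^*_{\mathcal M}$ within $\epsilon$ with probability at least $1-\delta$ requires $c|Z|L^3\epsilon^{-2}\ln(1/\delta)$ expected samples in the worst case.*

## 6 Conclusions

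Pairing simulations turns the distance term of the Lipschitz aUCT rule from a bias into a variance. Over a lifetime, the coefficient of $\epsilon^{-2}$ is then governed by the minimum spanning tree of the tasks, and an online planner attains it without knowing the distances. Our lower bounds concern Q-value estimation with seeded simulators. The exact logarithmic factors and the optimal cost under model access remain open.

## Impact Statement

This is a theoretical study of simulation cost. Its savings require reusable seeds or model access, which a physical system may not provide.

## References

1. Z. Zhang and T. Lan. Lipschitz lifelong Monte Carlo tree search for mastering non-stationary tasks. arXiv:2502.00633, 2025.
2. Z. Zhang, V. Aggarwal and T. Lan. LiSFC-Search: Lifelong search for network SFC optimization under non-stationary drifts. arXiv:2602.14360, 2026.
3. L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. ECML, 2006.
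4. E. Lecarpentier, D. Abel, K. Asadi, Y. Jinnai, E. Rachelson and M. Littman. Lipschitz lifelong reinforcement learning. AAAI, 2021.
5. S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
6. F. Feng, W. Yin and L. F. Yang. How does an approximate model help in reinforcement learning? arXiv:1912.02986, 2019.
7. W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.
8. Z. Wu, R. Zheng, J. Zuo, Z. Xu and F. Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.
9. M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
10. A. Agarwal, S. Kakade and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
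11. M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
12. A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.
13. S. Khairy and P. Balaprakash. Multifidelity reinforcement learning with control variates. arXiv:2206.05165, 2022.
14. X. Liu et al. A multi-fidelity control variate approach for policy gradient estimation. arXiv:2503.05696, 2025.
15. S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
16. M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
17. D. Woodruff, F. Zhang and Q. Zhang. Optimal query complexities for dynamic trace estimation. NeurIPS, 2022.
18. M. Imase and B. Waxman. Dynamic Steiner tree problem. SIAM Journal on Discrete Mathematics, 1991.
19. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. Journal of the ACM, 2002.
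20. O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
21. H. Thorisson. Coupling, Stationarity, and Regeneration. Springer, 2000.
22. E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

## A Appendix

### A.1 Proof of Theorem 3.2

We first analyze LiSpan for any $m\ge2$, and then specialize to two tasks.

**Parameters.** Put $\alpha=\iota/n_*$. Then
$$\sqrt{L^3\alpha}\le\epsilon/16,\qquad \sqrt{L\alpha}\le1/16.\tag{7}$$
The set $\mathcal N$ consists of the powers of two in $[\nu,n_*)$, where $\nu=8K\sqrt{L\iota n_*}$. Let $n_{\min}=\min(\mathcal N\cup\{n_*\})$. Since $n_*<512L^3\iota/\epsilon^2$, we have $n_*/\nu<3L/\epsilon$, and
$$|\mathcal N|\le\Lambda,\qquad n_{\min}<2\nu\le363KL^2\iota/\epsilon.\tag{8}$$

**Contraction.** Fix $t$ and $z$. Following parents gives tasks $t=t_0>t_1>\dots>t_k$ with sample sizes $n_0<\dots<n_k=n_*$. By (8), $k\le K$. Expanding (4) gives
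$$\hat P_{t,z}=F^{n_*}_{t_k,z}+\sum_{i<k}\big(F^{n_i}_{t_i,z}-F^{n_i}_{t_{i+1},z}\big).\tag{9}$$
Distinct powers of two below $n_*$ sum to less than $n_*$, so
$$\sum_{i<k}\theta(n_i)\le\frac1{16L}.\tag{10}$$
By (3), the $i$th difference in (9) has $\ell_1$ norm at most $2\theta(n_i)$. Hence $\|\hat P_{t,z}\|_1\le1+1/(8L)$ for every realization of the seeds. Clipping and maximization are nonexpansive, and $\gamma(1+1/(8L))<1$. Thus (5) defines a sup-norm contraction on $[0,L]^{\mathcal S}$.

**Leaving one state out.** For $w\in[0,L]$, let $V^{t,s,w}$ be the fixed point of the map that assigns the value $w$ to state $s$ and applies (5) at all other states. Each $\hat P_{t,z}$ depends only on the seeds at $z$. Therefore $V^{t,s,w}$ is independent of the seeds at the pairs $(s,a)$. Contraction and uniqueness give
$$\|V^{t,s,w}-V^{t,s,w'}\|_\infty\le|w-w'|,\qquad \hat V_t=V^{t,s,\hat V_t(s)}.\tag{11}$$
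Let $g=\epsilon/(16L)$, and let $G$ be the set of multiples of $g$ in $[0,L]$. Then $|G|\le17L^2/\epsilon$.

**The good event.** We use Bernstein's inequality in the following form. If i.i.d. variables have variance at most $\sigma^2$ and lie within $b$ of their mean, an average of $n$ of them has error at most $\sqrt{2\sigma^2\iota/n}+2b\iota/(3n)$, except with probability $2e^{-\iota}$.

All outcomes $X_{t,z,j}$ are defined, whether or not they are queried. Let $\mathcal E$ be the event that the following inequalities hold for all $z=(s,a)$, all tasks $u\ne u'$, all $n\in\mathcal N$, and all $v=V^{t,s,w}$ with $t\le m$ and $w\in G$. Here $\rho=\rho_z(u,u')$.
$$|\hat\rho^n_z(u,u')-\rho|\le\rho/2+2\iota/n,\tag{12}$$
$$\big|(F^n_{u,z}-F^n_{u',z}-P_{u,z}+P_{u',z})v\big|\le L\sqrt{2\rho\iota/n}+\frac{4L\iota}{3n},\tag{13}$$
$$\big|(F^{n_*}_{u,z}-P_{u,z})v\big|\le\sqrt{2\alpha\operatorname{Var}_{P_{u,z}}(v)}+\frac{2L\alpha}{3}.\tag{14}$$
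Inequality (14) is required for every $z$, $u$ and $v$, also when $\mathcal N$ is empty.

For (12), apply Bernstein's inequality to the disagreement indicators and use $\sqrt{2\rho\iota/n}\le\rho/2+\iota/n$. For (13) and (14), first condition on the seeds away from $s$, which fixes $v$. In (13), the variable $v(X_{u,z,j})-v(X_{u',z,j})$ has absolute value at most $L$ and second moment at most $L^2\rho$.

There are at most $|Z|m^3\Lambda|G|$ inequalities, and $\Lambda\le3L/\epsilon$. Hence
$$\Pr(\mathcal E^c)\le102|Z|m^3L^3\epsilon^{-2}e^{-\iota}\le\delta.$$
The inequalities (12) alone fail with probability at most $|Z|m^2\Lambda e^{-\iota}\le1/m$. Since $\iota/n\le\theta(n)/4$ on $\mathcal N$, they imply
$$\hat\rho_z^n\le\theta(n)\ \Rightarrow\ \rho_z\le3\theta(n),\qquad \hat\rho_z^n>\theta(n)\ \Rightarrow\ \rho_z>\theta(n)/3.\tag{15}$$

**Lemma A.1 (One-step error).** *On $\mathcal E$, for all $t$ and $z$,*
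$$|(\hat P_{t,z}-P_{t,z})\hat V_t|\le\sqrt{2\alpha\operatorname{Var}_{P_{t,z}}(\hat V_t)}+\tfrac32\sqrt{L\alpha}+3g.$$

*Proof.* Let $z=(s,a)$. By (11), some $v=V^{t,s,w}$ with $w\in G$ is within $g$ of $\hat V_t$. Subtract from (9) the identity
$$P_{t,z}=P_{t_k,z}+\sum_{i<k}(P_{t_i,z}-P_{t_{i+1},z})$$
and apply the result to $v$. By (13), (15) and $\iota/n_i\le\theta(n_i)/4$, the $i$th difference contributes at most
$$\left(\sqrt6+\tfrac23\right)L\sqrt{\theta(n_i)\iota/n_i}\le\frac{0.78}{K}\sqrt{L\alpha}.$$
There are at most $K$ such differences.

By (10) and (15), the total variation distance between $P_{t_k,z}$ and $P_{t,z}$ is at most $3/(16L)$. The function $(v-P_{t,z}v)^2$ takes values in $[0,L^2]$, so
$$\operatorname{Var}_{P_{t_k,z}}(v)\le P_{t_k,z}(v-P_{t,z}v)^2\le\operatorname{Var}_{P_{t,z}}(v)+3L/16.$$
By (14) and (7), the first term of (9) therefore contributes at most
$$\sqrt{2\alpha\operatorname{Var}_{P_{t,z}}(v)}+\left(\sqrt{3/8}+\tfrac1{24}\right)\sqrt{L\alpha}.$$
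The coefficients of $\sqrt{L\alpha}$ sum to less than $3/2$. Replacing $v$ by $\hat V_t$ changes the error by at most $(2+1/16)g$ and the standard deviation by at most $g$. Since $\sqrt{2\alpha}\le1/16$, the total adjustment is less than $3g$. ∎

**Lemma A.2 (Accuracy).** *On $\mathcal E$, every task has $\|\hat Q_t-Q_t^*\|_\infty\le\epsilon/2$, and its greedy policy is $\epsilon$-optimal.*

*Proof.* Drop the index $t$, and define
$$\xi(z)=\hat Q(z)-R(z)-\gamma P_z\hat V,\qquad \sigma^2(z)=\operatorname{Var}_{P_z}(\hat V).$$
Because $R(z)+\gamma P_z\hat V$ lies in $[0,L]$, clipping cannot increase the distance to it. Thus $|\xi(z)|\le\gamma|(\hat P_z-P_z)\hat V|$.

Let $\Xi$ be the maximum of $\mathbb E\sum_{j\ge0}\gamma^j|\xi(z_j)|$ over initial pairs and deterministic stationary policies, where $z_j=(s_j,a_j)$ evolves under the true kernel $P$. Fix a maximizer, and put $x_j=\hat V(s_j)$ and $y_j=P_{z_j}\hat V$. Since $x_j\ge\hat Q(z_j)$ and $R\ge0$,
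$$x_j-\gamma y_j+|\xi(z_j)|\ge0.$$
Using this and $0\le x_j+\gamma y_j\le2L$, we obtain
$$\begin{aligned}\sum_j\gamma^{j+1}\mathbb E\,\sigma^2(z_j)&=\sum_j\gamma^{j+1}\mathbb E[x_{j+1}^2-y_j^2]\le\sum_j\gamma^j\mathbb E[x_j^2-\gamma^2y_j^2]\\&\le2L\sum_j\gamma^j\mathbb E\big[x_j-\gamma y_j+|\xi(z_j)|\big]\le2L(L+\Xi).\end{aligned}$$
The last step telescopes, because $\mathbb Ey_j=\mathbb Ex_{j+1}$.

Lemma A.1 and the Cauchy–Schwarz inequality now give
$$\Xi\le2\sqrt{L^3\alpha}\sqrt{1+\Xi/L}+\tfrac32\sqrt{L^3\alpha}+3gL\le\frac{13\epsilon}{32}+\frac{\Xi}{16}.$$
Here we used (7), $\sqrt{1+x}\le1+x/2$ and $\epsilon\le L$. Hence $\Xi\le\epsilon/2$.

By the definition of $\xi$, $\hat Q$ is the optimal Q-function of the MDP $\langle R+\xi,P\rangle$, and its greedy policy is optimal there. The Q-values of each deterministic stationary policy in that MDP and in $\langle R,P\rangle$ differ by at most $\Xi$. So $\|\hat Q-Q^*\|_\infty\le\Xi$, and the greedy policy is $2\Xi$-optimal. ∎

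**Lemma A.3 (Separation).** *Assume (12), and let $n\in\mathcal N$. Any two tasks in $T_{n,z}=\{t:n_{t,z}>n\}$ have $d_z$-distance greater than $n/(48K^2n_*)$.*

*Proof.* If $u<t$ both lie in $T_{n,z}$, then task $t$ tested $u$ at size $n$ and found $\hat\rho^n_z(t,u)>\theta(n)$. By (15), $L\rho_z(t,u)>n/(48K^2n_*)$. This threshold is below one, so truncating at one preserves the inequality. ∎

**Two tasks.** Let task 1 be the source and task 2 the new task. Then $K=1$ and $n_{1,z}=n_*$. If $n_{2,z}>n_{\min}$, apply Lemma A.3 with $n=n_{2,z}/2$. On $\mathcal E$, in either case,
$$n_{2,z}\le n_{\min}+96n_*d_z(1,2).\tag{16}$$

Run LiSpan successively with $\epsilon_k=L2^{-k}$ and $\delta_k=\delta2^{-k-1}$, for $k=0,1,\dots$, reading the source outcomes from storage. Stop at the first run $k$ that has $n_*>LN'$ or would take the cumulative number of queries above $LN|Z|$. If $k\ge1$, return the output of run $k-1$ with $\hat\epsilon=\epsilon_{k-1}$. If $k=0$, return $\hat Q=0$ and $\hat\epsilon=L$. In both cases $\hat\epsilon\le2L2^{-k}$.

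With probability at least $1-\delta$, the good events of all runs hold. The accuracy claims then follow from Lemma A.2, and are trivial if $k=0$.

It remains to bound $2^{-k}$. Run $j$ has $\iota_j=\ln(2048|Z|L8^j/\delta)$ and $256L4^j\iota_j\le n_*<512L4^j\iota_j$. Since either $k=0$ or run $k-1$ was completed, we have $4^k\le N'$. Thus $\iota_j\le C\lambda$ for all $j\le k$.

- If run $k$ lacked source samples, then $N'\le C4^k\lambda$. Hence $2^{-k}\le C\sqrt{\lambda/N'}$.
- If it would exceed the budget, summing (16) over pairs and over runs $j\le k$, and using (8), gives $N\le C\lambda(2^k+\bar d\,4^k)$. Hence $2^{-k}\le C\big(\lambda/N+\sqrt{\bar d\lambda/N}\big)$.

This proves (2). ∎

### A.2 Proof of Theorem 3.4

Accuracy is Lemma A.2. For the cost, note that a set $T$ with pairwise $D$-distances at least $r$ satisfies
$$|T|\le1+2\operatorname{MST}(D)/r.\tag{17}$$
Indeed, if $|T|\ge2$, walk around a minimum spanning tree and shortcut the walk to a tour of $T$. The tour has length at least $r|T|$ and at most $2\operatorname{MST}(D)$.

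At each pair, every task makes $n_{\min}$ initial queries, and doubling from $n$ to $2n$ costs $n$ more. Under (12), Lemma A.3 and (17) give
$$\sum_tn_{t,z}=mn_{\min}+\sum_{n\in\mathcal N}n|T_{n,z}|\le mn_{\min}+n_*+96K^2\Lambda n_*\operatorname{MST}(d_z).$$
Summing over $z$ and using (8) proves (6).

The inequalities (12) fail with probability at most $1/m$, and the cost never exceeds $m|Z|n_*$. Failure therefore adds at most $|Z|n_*$ to the expected cost. ∎

### A.3 Proof of Theorem 4.1

We use the standard rejection construction of a maximal coupling [21]. Let $p$ and $p'$ have total variation distance $\tau$. Given $X'\sim p'$, set $X=X'$ with probability $\min\{1,p(X')/p'(X')\}$. Otherwise, draw $Y\sim p$ repeatedly, accept with probability $(1-p'(Y)/p(Y))_+$, and let $X$ be the first accepted draw.

The two branches contribute the measures $\min(p,p')$ and $(p-p')_+$. So $X\sim p$ and $\Pr(X\ne X')=\tau$. The first step uses two calls. The second branch occurs with probability $\tau$ and then takes $1/\tau$ rounds on average, with three calls per round. The expected cost is at most five calls.

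(i) Apply this construction to a stored source outcome when its index is first queried in the new task, and store the result. This realizes the seed model with $\bar d\le\min\{1,d\}$. The procedure decides whether to query a new index without using either outcome at that index. The expected number of calls is thus at most five times the query budget.

(ii) We build a shallow tree online. Put $I=\lceil\log_2m\rceil$ and give task 1 rank zero. Give task $t\ge2$ the largest rank $i\in\{1,\dots,I+1\}$ for which some earlier task of rank below $i$ lies within $D$-distance $2^{1-i}$. Attach $t$ to such a task. The choice $i=1$ is always available through task 1. The tree depends only on $D$ and has depth at most $I+1$.

Two tasks of the same rank $i\le I$ are more than $2^{-i}$ apart, since otherwise the later one would qualify for rank $i+1$. By (17), the tree has $D$-weight at most
$$\sum_{i=1}^I2^{1-i}\big(1+2^{i+1}\operatorname{MST}(D)\big)+m2^{-I}\le3+4I\operatorname{MST}(D).$$

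Independently for each $(z,j)$, draw the outcome of task 1 and apply the maximal coupling along each tree edge. Regard all the randomness used as the seed $\omega_{z,j}$. On every edge we have $\bar d\le D$, so $W\le3+4I\operatorname{MST}(D)$.

Run LiSpan, generating and storing these outcomes only when they are needed. A query $(z,j)$ to task $t$ costs at most the number of calls needed along the path from task 1 to $t$. That number depends only on $\omega_{z,j}$ and has mean at most $1+5(I+1)$.

By (3) and induction on $t$, the event $\{n_{t,z}>n\}$ depends only on the first $n$ seeds at $z$, for each $n\in\mathcal N$. So whether $(z,j)$ is queried is independent of $\omega_{z,j}$. The expected number of calls is therefore at most $1+5(I+1)$ times the expected number of queries. Theorem 3.4 completes the proof. ∎

### A.4 Proof of Theorem 5.1

We use the following change-of-measure inequality [22, Lemma 1]. Suppose an almost surely terminating algorithm samples adaptively from independent i.i.d. streams. Suppose two instances differ in one stream, with laws $\mu$ and $\mu'$, and let $n$ be the number of draws from that stream. For any event $E$ determined by the output,
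$$\mathbb E[n]\operatorname{KL}(\mu,\mu')\ge\operatorname{kl}\big(\Pr(E),{\Pr}'(E)\big),\tag{18}$$
where $\operatorname{kl}$ is binary relative entropy. For $\delta\le1/4$, we have $\operatorname{kl}(1-\delta,\delta)\ge\frac38\ln(1/\delta)$.

**The MDPs.** One state $s_+$ is absorbing with reward 1. At every other state $s$, each action has reward 0 and either jumps to $s_+$ or stays at $s$. If the largest jump probability at $s$ is $q$, then
$$V^*(s)=h(q):=\frac{\gamma qL}{1-\gamma+\gamma q}.$$
For $q\le1/(2L)$, we have $h'(q)=\gamma/(1-\gamma+\gamma q)^2\ge2L^2/9$. Put $b=r/(4L)$ and $\eta=10\epsilon/L^2$. Then $b+\eta\le1/(2L)$, so
$$h(b+\eta)-h(b)>2\epsilon.\tag{19}$$

**The simulators.** For $i\in T$, let $\phi_i(t)=(1-2D(t,i)/r)_+$. These functions have disjoint supports, and
$$\sum_{i\in T}|\phi_i(t)-\phi_i(u)|\le2D(t,u)/r.\tag{20}$$
If only one function contributes, (20) follows from the triangle inequality. If $t$ and $u$ lie in the supports of distinct $\phi_i$ and $\phi_{i'}$, it follows from $D(t,i)+D(u,i')\ge r-D(t,u)$.

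A seed at $z=(s,a)$ with $s\ne s_+$ consists of independent variables $B_i\sim\operatorname{Bernoulli}(q_{z,i})$ and $U_i\sim\operatorname{Unif}[0,1]$, for $i\in T$. Task $t$ jumps exactly when $B_i=1$ and $U_i<\phi_i(t)$ for some $i$. In particular, task $i\in T$ jumps with probability $q_{z,i}$.

In the null instance, every $q_{z,i}$ equals $b$. The alternative indexed by $(z,i)$ raises this one parameter to $b+\eta$. By (20), all these instances satisfy
$$\bar d(t,u)\le L\left(b+\frac{\eta}{|Z|}\right)\frac{2D(t,u)}{r}=\left(\frac12+\frac{r_0}{2r}\right)D(t,u)\le D(t,u).$$

**The query count.** Strengthen the planner by revealing the variables $(B_i,U_i)$ of the queried seed whenever it queries a task in the support of $\phi_i$. All other queries have known deterministic answers. The planner now samples from independent streams indexed by $(z,i)$, and each query draws at most one new sample.

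Fix $z=(s,a)$ with $s\ne s_+$, and fix $i\in T$. By (19), the event $\{\max_{a'}\hat Q_i(s,a')\le h(b)+\epsilon\}$ has probability at least $1-\delta$ under the null and at most $\delta$ under alternative $(z,i)$. Moreover,
$$\operatorname{kl}(b,b+\eta)\le\frac{\eta^2}{(b+\eta)(1-b-\eta)}\le\frac{4\eta^2}{3(b+\eta)}.$$
By (18), the expected number of draws from this stream under the null is at least
$$\frac9{32}\cdot\frac{b+\eta}{\eta^2}\ln\frac1\delta=\frac9{32}\left(\frac{rL^3}{400\epsilon^2}+\frac{L^2}{10\epsilon}\right)\ln\frac1\delta.\tag{21}$$
Summing over the $(|\mathcal S|-1)|\mathcal A||T|\ge|Z||T|/2$ streams proves the theorem. ∎

### A.5 Proof of Corollary 5.2

Let $p(r)$ be the largest size of a set of tasks with pairwise $D$-distances at least $r$, and let $\Phi=\sup_{r\in[r_0,1]}r\,p(r)$. Then $1\le\Phi\le m$. Since $p(r)=m$ for $r\le r_0$, we have $p(r)\le\min\{m,\Phi/r\}$ for all $r\in(0,1]$.

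The graph joining tasks at distance below $r$ has at most $p(r)$ components. By Kruskal's algorithm, a minimum spanning tree therefore has fewer than $p(r)$ edges of weight at least $r$. Hence
$$\operatorname{MST}(D)\le\int_0^1\min\{m,\Phi/r\}\,dr\le\Phi\ln(em),$$
and so $\Phi\ge(1+\operatorname{MST}(D))/(2\ln(em))$.

Taking the supremum over $r$ in Theorem 5.1 gives the lower bound $c|Z|\Phi L^3\epsilon^{-2}\ln(1/\delta)$. Taking $r=r_0$ gives $c|Z|mL^2\epsilon^{-1}\ln(1/\delta)$. The worst-case cost is at least the average of these two bounds. ∎

### A.6 Proof of Theorem 5.3

Use the MDPs of Appendix A.4 with $r=1$. Let every jump probability of the source be $b=1/(4L)$. The new task either equals the source or has one jump probability raised by $\eta$. Its distance from the source is at most $2\gamma L\eta/|Z|\le r_0$.

Independent samples at each pair form a Bernoulli stream. Equations (18) and (19) therefore give the bound (21), with $r=1$, for each of at least $|Z|/2$ pairs. Summing over these pairs proves the theorem. ∎

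## B Pseudo-code

**Algorithm 1: LiSpan**

**Require:** $m,\epsilon,\delta,\gamma$. Compute $n_*$, $\theta$ and $\mathcal N$ as in Section 3.2.

For each arriving task $t=1,\dots,m$:

1. For each $z\in Z$:
   1. For $n\in\mathcal N$ in increasing order, extend the stored outcomes of task $t$ at $z$ to the first $n$ seeds. If some $u<t$ satisfies (3), apply (4) with the least such $u$ and move to the next pair.
   2. If no parent was found, extend to $n_*$ seeds and set $n_{t,z}=n_*$ and $\hat P_{t,z}=F^{n_*}_{t,z}$.
2. Solve the contraction (5).
3. Output $\hat Q_t$, its greedy policy, and $U_{\rm aUCT}=\hat Q_t+\epsilon$.
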